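# Projection-Wise Distribution Learning with Local and Global Corruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary replaces an $\varepsilon$-fraction of a distribution with bounded covariance and moves the rest by an average distance of at most $\rho$. Nietert, Goldfeld and Shafiee showed that one estimate recovers every $k$-dimensional projection to Wasserstein error $O(\sqrt{k\varepsilon}+\rho)$. We ask whether each projection can be charged only for the perturbation that it sees. This is possible under either corruption alone, and we prove that it is impossible under both. In high dimension, the minimax error on projections that the local adversary never touches is
$$\Theta\big(\sqrt{k\varepsilon}+(k\varepsilon\rho)^{1/3}+\varepsilon\rho\big).$$
A polynomial-time filter attains this error on every rank-$k$ projection, plus twice that projection's own perturbation. The minimax error stays bounded as $\rho\to\infty$ exactly when $\varepsilon<1/(d+1)$. Uniformity in $k$ is also no longer free: serving all ranks up to $K$ costs a factor $\Theta(K^{1/9})$ over a polynomial range of $K$. We obtain matching bounds for higher moments and for sliced adversaries, and bounds that match up to a logarithm for Gaussian mean estimation.

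## 1. Introduction

Contaminated data is often cleaned once and then used for many tasks, each involving a few features. Nietert, Goldfeld and Shafiee (2024) formalized this for two kinds of contamination. A *global* adversary replaces an $\varepsilon$-fraction of a distribution $P$ on $\mathbb R^d$, and a *local* adversary moves the rest by an average distance of at most $\rho$. When $\Sigma_P\preceq I$, they construct a single estimate $\hat P$ such that
$$\mathsf W_\Pi(\hat P,P):=\mathsf W_1(\Pi_\sharp\hat P,\Pi_\sharp P)\lesssim\sqrt{k\varepsilon}+\rho\tag{1}$$
for every $k$ and every orthogonal projection $\Pi$ of rank $k$.

This bound charges each projection for the whole local budget. Yet a faulty sensor or a batch effect may move the data far in some unknown directions and leave the others alone. Let $\rho_\Pi\le\rho$ be the local corruption that remains after projecting by $\Pi$. A learner who knows $\Pi$ can project first and clean afterwards, with error $O(\sqrt{k\varepsilon}+\rho_\Pi)$. If $\varepsilon=0$, the raw data meet this benchmark for all $\Pi$ at once. If $\rho=0$, the estimate in (1) does. This suggests the following question.

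> *When both corruptions are present, can we clean first and project afterwards at no cost? If not, how much local corruption spreads to directions that it never touched?*

### 1.1 Our Results

Call a projection *spared* if every local displacement lies in its kernel. For $\varepsilon\ge1/(d+1)$, Theorem 3 shows that the minimax error over spared projections of rank at most $k$ has order
$$\sqrt{k\varepsilon}+(k\varepsilon\rho)^{1/3}+\varepsilon\rho.\tag{2}$$
The two corruptions therefore interact, although (1) is additive. For $k=\rho=1$, projecting first gives error $\varepsilon^{1/2}$, the best single estimate has error $\varepsilon^{1/3}$, and (1) gives only a constant. For $\varepsilon\le0.99/(d+1)$, the error instead levels off at $\sqrt{kd\varepsilon}$, however large $\rho$ is.

The upper bound covers all projections, spared or not. For each $\eta\in[\varepsilon,1]$ there is an estimate with
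$$\mathsf W_\Pi(\hat P,P)\lesssim\rho_\Pi+\sqrt{\operatorname{rank}(\Pi)\,\eta}+\frac{\varepsilon\rho}{\eta}\qquad\text{for all }\Pi.\tag{3}$$
Taking $\eta=\varepsilon$ recovers (1), and optimizing $\eta$ gives (2). Theorem 9 attains (3) in polynomial time when $\eta\le1/24$. The best $\eta$ can be far larger than $\varepsilon$, so the estimate may discard much more data than the global adversary corrupted.

Pittas and Pensia (2024) extended (1) to near-isotropic stable distributions and to a stronger, sliced adversary. Our filter refines their guarantee in the same way. Under bounded covariance, the sharp interaction term against their adversary is $(k\varepsilon)^{1/4}\sqrt\rho$ (Proposition 12). For the mean of a spherical Gaussian in the original model, it is $\sqrt{\varepsilon\rho}$ up to a logarithm (Proposition 13).

Finally, the best $\eta$ depends on $k$. Theorem 14 shows that this conflict between ranks affects every estimator, and determines its cost.

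### 1.2 Related Work

**Local and global corruptions.** Wasserstein estimation under outliers was studied by Nietert, Cummings and Goldfeld (2023), and the combined model by Nietert, Goldfeld and Shafiee (2023, 2024). Pittas and Pensia (2024) obtain error $O(\sqrt k\delta+\rho)$ in polynomial time for $(\varepsilon,\delta)$-stable data, where $\rho$ bounds the perturbation in the *worst* $k$-dimensional subspace. These guarantees do not improve on subspaces that are perturbed less. We know of no earlier treatment of that question.

**Direction-dependent accuracy.** Lugosi and Mendelson (2020) estimate a mean from uncorrupted samples, with an error that adapts to the variance in each direction. Chen and Cherapanamjeri (2023) show that robust mean estimation in the Mahalanobis norm has error of order $\sqrt{d\varepsilon}$ and breaks down at $\varepsilon=1/(d+1)$. This threshold goes back to Maronna (1976). The limit $\rho\to\infty$ of our problem parallels these results, and our $\varepsilon\rho$ lower bound adapts their simplex obstruction. The cube-root term needs a different construction.

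**Resilience and reweighting.** Lemma 4 is a resilience argument in the style of Steinhardt et al. (2018) and Zhu et al. (2022). Our algorithm uses the usual filtering invariant (Diakonikolas and Kane, 2023) and, like that of Nietert et al. (2024), scores points in many directions at once. Proposition 6 uses the leverage-score reweighting of Cohen et al. (2015).

### 1.3 Notation and Preliminaries

All projections are orthogonal. We write $\mu_P,\Sigma_P$ for the mean and covariance of $P$, and $\delta_x$ for a point mass. The symbols $\lesssim,\asymp,C$ involve absolute constants. A *weight* is a $[0,1]$-valued random variable.

An *$\varepsilon$-coupling* of $(P,\tilde P)$ is a triple $(X,Y,G)$, where $X\sim P$, $Y\sim\tilde P$, and $G$ is an event with $\Pr(G)\ge1-\varepsilon$. Its cost is $\mathbb E[\|Y-X\|\mathbf 1_G]$. The least cost, which is attained by weak compactness, is the outlier-robust distance $\mathsf W_1^\varepsilon(P,\tilde P)$. We set
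$$\rho_\Pi:=\mathsf W_1^\varepsilon(\Pi_\sharp P,\Pi_\sharp\tilde P)=\min_{(X,Y,G)}\mathbb E\big[\|\Pi(Y-X)\|\mathbf 1_G\big],$$
where the equality follows from the gluing lemma. Each projection may thus use its own coupling and its own outliers.

## 2. Projection-Wise Distribution Learning

Proofs not given in this section are in Appendices A and B.

### 2.1 The Population Limit

> **Setting A.** Fix $0<\varepsilon\le0.49$, $\rho\ge0$ and a family $\mathcal G$. An instance consists of $P\in\mathcal G$ and an $\varepsilon$-coupling $(X,Y,G)$ of $(P,\tilde P)$ with cost at most $\rho$. The learner sees only $\tilde P$. A projection $\Pi$ is *spared* if $\Pi(Y-X)=0$ on $G$.

For an estimator $\mathsf T$, let $\mathcal R_k(\mathsf T)$ be the supremum of $\mathsf W_\Pi(\mathsf T(\tilde P),P)$ over all instances and all spared $\Pi$ of rank at most $k$. Put $\mathcal R_k^\star=\inf_{\mathsf T}\mathcal R_k(\mathsf T)$. Spared projections have $\rho_\Pi=0$, so every guarantee of the form $L\rho_\Pi+a$ on these ranks has $a\ge\mathcal R_k^\star$, whatever the value of $L$.

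**Definition 1 (Tail classes).** Let $0<\eta\le1$ and $\delta\ge\eta$. Write $P\in\mathcal T(\eta,\delta)$ if $X\sim P$ satisfies $\mathbb E[u\langle v,X-\mu_P\rangle^2]\le\delta^2/\eta$ for all unit vectors $v$ and all weights $u$ with $\mathbb Eu\le\eta$. Write $P\in\mathcal T_{\rm iso}(\eta,\delta)$ if also $\|\Sigma_P-I\|_{\rm op}\le\delta^2/\eta$.

Suppose $P\in\mathcal T(\eta,\delta)$ is centered, $A$ has rank at most $k$, $\|A\|_{\rm op}\le1$, and $\mathbb Eu\le\beta\eta$ with $\beta\ge1$. Applying the definition to $u/\beta$ and using Cauchy–Schwarz gives
$$\mathbb E[u\|AX\|^2]\le\frac{\beta k\delta^2}{\eta},\qquad \mathbb E[u\|AX\|]\le\beta\sqrt k\delta,\qquad \|\mathbb E[uX]\|\le\beta\delta.\tag{4}$$
In particular, $\Pr(\|AX\|>\sqrt k\delta/\eta)\le\eta$.

**Example 2.** Each condition below is imposed for all unit vectors $v$.

- The family $\mathcal G_{\rm cov}=\{P:\Sigma_P\preceq I\}$ lies in $\mathcal T_{\rm iso}(\eta,\sqrt\eta)$.
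- For $q\ge2$, the family $\mathcal G_q$ with $\mathbb E|\langle v,X-\mu_P\rangle|^q\le1$ lies in $\mathcal T(\eta,\eta^{1-1/q})$, by Hölder's inequality.
- The family $\mathcal G_{\rm subG}$ with $\mathbb E\exp(\langle v,X-\mu_P\rangle^2)\le2$ lies in $\mathcal T(\eta,\eta\sqrt{\log(2e/\eta)})$, by Jensen's inequality.

The $(\eta,\delta)$-stable classes of Nietert et al. (2024) lie in $\mathcal T(\eta,\sqrt2\delta)$, and their near-isotropic versions lie in $\mathcal T_{\rm iso}(\eta,\sqrt2\delta)$.

**Theorem 3 (Minimax risk on spared projections).** *Under Setting A with $\mathcal G=\mathcal G_{\rm cov}$, for all $k\in[d]$,*
$$\mathcal R_k^\star\asymp\begin{cases}\sqrt{k\varepsilon}+(k\varepsilon\rho)^{1/3}+\varepsilon\rho,&(d+1)\varepsilon\ge1,\\[2pt] \sqrt{k\varepsilon}+\min\{(k\varepsilon\rho)^{1/3},\sqrt{kd\varepsilon}\},&(d+1)\varepsilon\le0.99.\end{cases}$$
*In both cases, one estimate has error $O(\rho_\Pi+\mathcal R_k^\star)$ on every $\Pi$ of rank at most $k$. Moreover, $\sup_\rho\mathcal R_k^\star<\infty$ if and only if $(d+1)\varepsilon<1$.*

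For the upper bounds, we look for a reweighting of the data in which no set of mass $\varepsilon$ is influential. Define
$$h_\Pi(Q,\beta)=\sup\big\{\mathbb E[u\|\Pi(Z-\mu_Q)\|]:Z\sim Q,\ u\text{ a weight},\ \mathbb Eu\le\beta\big\}.$$

**Lemma 4 (Small-set certificate).** *Let $w:\mathbb R^d\to[0,1]$ and $\bar w=\mathbb E_{\tilde P}w$, and suppose $p:=\bar w-\varepsilon\sup w>0$. If $P$ and $\hat P=w\tilde P/\bar w$ have finite means, then for every $\Pi$,*
$$\mathsf W_\Pi(\hat P,P)\le\frac{\rho_\Pi+2h_\Pi(P,1-p)+2h_\Pi(\hat P,\varepsilon)}{p}.$$

The total budget $\rho$ enters only through the last term. Keeping $\hat P$ close to $\mathcal G$ in $\mathsf W_2$, as Nietert et al. (2024) do, allows a small set to carry all of the squared displacement. We bound the displacement pointwise instead.

**Theorem 5 (Population-limit upper bound).** *Under Setting A, let $\varepsilon\le\eta\le1$ and $\mathcal G\subseteq\mathcal T(\eta,\delta)$. There is an estimate such that, for all $k$ and all $\Pi$ of rank $k$,*
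$$\mathsf W_\Pi(\hat P,P)\lesssim\rho_\Pi+\sqrt k\delta+\varepsilon\rho/\eta.$$

*Proof.* Choose any $Q\in\mathcal G$ and any $\varepsilon$-coupling $(X',Y,G')$ of $(Q,\tilde P)$ with cost at most $\rho$. The true instance shows that one exists. Let $\hat P$ be the law of $Y$ conditioned on
$$D=G'\cap\{\|Y-X'\|\le100\rho/\eta\}.$$
By Markov's inequality, $\Pr(D^c)\le\varepsilon+\eta/100\le\min\{1/2,2\eta\}$. Lemma 4 applies to $w(Y)=\Pr(D\mid Y)$, with $p\ge0.01$ and $1-p\le3\eta$. By (4), we have $h_\Pi(P,1-p)\le3\sqrt k\delta$ and $\|\mu_{\hat P}-\mu_Q\|\le2\rho+4\delta$.

Now write $Y-\mu_{\hat P}=(Y-X')+(X'-\mu_Q)+(\mu_Q-\mu_{\hat P})$. If $\mathbb E[u\mid D]\le\varepsilon$, then
$$\mathbb E\big[u\|\Pi(Y-\mu_{\hat P})\|\bigm| D\big]\le100\varepsilon\rho/\eta+2\sqrt k\delta+\varepsilon(2\rho+4\delta).$$
This bounds $h_\Pi(\hat P,\varepsilon)$ as required. ∎

With few enough outliers, no bound on the total perturbation is needed.

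**Proposition 6 (Unbounded perturbations).** *Let $\theta=(d+1)\varepsilon<1$. There is an estimate, depending only on $\tilde P$ and $\varepsilon$, such that for all $P\in\mathcal G_{\rm cov}$, all $k$ and all $\Pi$ of rank $k$,*
$$\mathsf W_\Pi(\hat P,P)\lesssim(1-\theta)^{-4}\big(\rho_\Pi+\sqrt{k\theta}\big).$$

For the lower bound, we build an observation with $m$ distant clusters, each of mass $\varepsilon$. Any one cluster could consist of outliers, so the learner must suppress all of them. Together, however, they could be a displaced copy of a true tail of mass $m\varepsilon$, which is still visible in a tilted, spared subspace.

**Lemma 7 (Conflicting explanations).** *Let $J\in\{0,\dots,m\}$ satisfy $\Pr(J=j)=\varepsilon$ for $j\ge1$. Let $E_1,\dots,E_m$ be subspaces of $\mathbb R^k$ of dimension at most $\ell\le k$. Let $Z$ vanish on $\{J=0\}$ and lie in $E_j$ on $\{J=j\}$. Suppose $d\ge k+m\ell$ and $\mathcal G$ contains the law of $(sZ,0)$ for every $s\in[0,1]$. Then, for every $\mathsf T$ and every $0<\omega\le\min\{\mathbb E\|Z\|,\rho/(2\sqrt m)\}$,*
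$$\frac{3\,\mathcal R_k(\mathsf T)}{\omega}+\frac{2m\,\mathcal R_\ell(\mathsf T)}{\rho}\ge1.\tag{5}$$
*In particular, $\mathcal R_k^\star\ge\frac14\min\{\mathbb E\|Z\|,\rho/(2m)\}$.*

*Proof.* Rescale $Z$ so that $\mathbb E\|Z\|=\omega$, and set $t=\rho/(2\omega)\ge\sqrt m$. Embed the external orthogonal sum $\mathbb R^k\oplus E_1\oplus\dots\oplus E_m$ in $\mathbb R^d$, and write $x_0,\dots,x_m$ for the blocks of $x$. The learner observes the law of
$$Y=(0,\ tZ\mathbf 1_{J=1},\ \dots,\ tZ\mathbf 1_{J=m}).$$
Let $\hat X$ be distributed according to its output. Three kinds of instance produce this observation.

1. Take $X=0$, with no outliers. The cost is $t\omega\le\rho$ and block $0$ is spared. Hence $\mathbb E\|\hat X_0\|\le\mathcal R_k(\mathsf T)$.
2. For $j\in[m]$, take $X=0$ and $G=\{J\ne j\}$. Block $j$ is spared. Hence $\mathbb E\|\hat X_j\|\le\mathcal R_\ell(\mathsf T)$.
3. Take $X=(Z,0,\dots,0)$, with no outliers. The cost is $\sqrt{1+t^2}\,\omega\le\rho$. The map $Bx=x_0+t^{-1}\sum_{j\ge1}x_j\in\mathbb R^k$ satisfies $BY=Z=BX$, so the projection onto its row space is spared.

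The function $\|Bx\|$ depends only on that projection, and has Lipschitz constant at most $\sqrt{1+m/t^2}\le2$. Therefore
$$\omega=\mathbb E\|BX\|\le\mathbb E\|B\hat X\|+2\mathcal R_k(\mathsf T)\le3\mathcal R_k(\mathsf T)+\frac mt\mathcal R_\ell(\mathsf T),\tag{6}$$
which is (5). For the last claim, take $\omega=\min\{\mathbb E\|Z\|,\rho/(2m)\}$ and use $\mathcal R_\ell\le\mathcal R_k$. ∎

Bounded covariance allows $\mathbb E\|Z\|\asymp\sqrt{km\varepsilon}$. Balancing this against $\rho/m$ gives $(k\varepsilon\rho)^{1/3}$, and matches Theorem 5 at $\eta=m\varepsilon$. Appendix A.3 completes the proof of Theorem 3. The same balance determines the rate under lighter tails.

**Corollary 8.** *Under Setting A with $d\ge k(1+1/\varepsilon)$ and $\mathcal G=\mathcal G_q$,*
$$\mathcal R_k^\star\asymp_q\sqrt k\,\varepsilon^{1-1/q}+\sqrt k\Big(\frac{\varepsilon\rho}{\sqrt k}\Big)^{\frac{q-1}{2q-1}}+\varepsilon\rho.$$
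*For $\mathcal G_{\rm subG}$, the risk is $\sqrt k\varepsilon+k^{1/4}\sqrt{\varepsilon\rho}+\varepsilon\rho$, up to a factor $O(\sqrt{\log(1/\varepsilon)})$.*

### 2.2 Finite-Sample Algorithms

> **Setting B.** Let $P_n$ be the empirical measure of $n$ independent samples from $P$. The learner sees an $n$-point measure $\tilde P_n$ with $\mathsf W_1^\varepsilon(P_n,\tilde P_n)\le\rho$. Here $\rho_\Pi=\mathsf W_1^\varepsilon(\Pi_\sharp P_n,\Pi_\sharp\tilde P_n)$.

The following filter controls small sets in two ways. It bounds the radius of the data in a leading eigenspace, and the covariance in the orthogonal complement. All expectations in it are finite sums over $Y\sim\tilde P$.

> **Algorithm 1.** *Input:* a measure $\tilde P$ on $n$ points, parameters $\eta,\delta$, and an integer $r\ge1$.
> 1. Set $w\equiv1$ and $R=\sqrt r\delta/\eta$.
> 2. Compute $\mu_w=\mathbb E[wY]/\mathbb Ew$ and $S_w=\mathbb E[w(Y-\mu_w)(Y-\mu_w)^\top]$. Let $H$ project onto the top $\min\{r,d\}$ eigenvectors of $S_w$.
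> 3. Find a data point $c$ with $\Pr(\|H(Y-c)\|\le4R)>1/2$.
> 4. Set $\tau(y)=\|H(y-c)\|^2\,\mathbf 1\{\|H(y-c)\|>8R\}$.
> 5. If $\mathbb E[w\tau]\le320\eta R^2$, set $\hat w=w\mathbf 1\{\tau=0\}$ and return $\hat P=\hat w\tilde P/\mathbb E\hat w$.
> 6. Otherwise, multiply $w$ by $1-\tau/\max\{\tau(y):w(y)>0\}$, with the maximum over data points, and go to Step 2.

**Theorem 9.** *Let $\varepsilon\le\eta\le1/24$. Suppose $\tilde P$ is supported on $n$ points and $\mathsf W_1^\eta(P^\circ,\tilde P)\le\rho$ for some $P^\circ\in\mathcal T_{\rm iso}(\eta,\delta)$. With $r=\max\{1,\lceil\rho^2/\delta^2\rceil\}$, Algorithm 1 runs in time $\operatorname{poly}(n,d)$. For all $P\in\mathcal T(\eta,\delta)$, all $k$ and all $\Pi$ of rank $k$, its output satisfies*
$$\mathsf W_\Pi(\hat P,P)\le2\,\mathsf W_1^\varepsilon(\Pi_\sharp P,\Pi_\sharp\tilde P)+C\big(\sqrt k\delta+\varepsilon\rho/\eta\big).$$

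**Corollary 10 (Statistical guarantee).** *Under Setting B, let $P\in\mathcal G_{\rm cov}$, $2\varepsilon\le\eta\le1/24$ and $n\ge Cd\log(2d)/\eta$. Run the algorithm as in Theorem 9 with $\delta=\sqrt{2\eta}$. With probability at least $0.8$, for all $k$ and all $\Pi$ of rank $k$,*
$$\mathsf W_\Pi(\hat P,P)\le2\rho_\Pi+2\,\mathsf W_\Pi(P_n,P)+C\big(\sqrt{k\eta}+\varepsilon\rho/\eta\big).$$

Optimizing $\eta$ makes the last term of order (2) whenever $\varepsilon\le1/48$. The sampling error is also that of the particular projection, with no supremum over subspaces.

**Remark 11 (Comparison with trace-norm filtering).** The gap between (1) and (2) does not come from the analysis alone. The filter of Nietert et al. (2024) stops once the excess trace is $O(\rho^2/\varepsilon)$, so it returns $\tilde P=(1-\varepsilon)\delta_0+\varepsilon\delta_{(\rho/\varepsilon)e_1}$ unchanged. If $P=\delta_0$ and the far atom consists of outliers, every direction is spared and that filter has error $\rho$.

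### 2.3 Sliced Corruptions and Robust Mean Estimation

The adversary of Pittas and Pensia (2024) need only satisfy
$$\sup_{\operatorname{rank}\Pi\le k}\mathbb E\big[\|\Pi(Y-X)\|\mathbf 1_G\big]\le\rho.\tag{7}$$

**Proposition 12.** *Consider Setting A with the cost constraint replaced by (7), with $\tilde P$ finitely supported, and with $\varepsilon\le1/24$.*

*(a) Let $\varepsilon\le\eta\le1/24$ and $P\in\mathcal T_{\rm iso}(\eta,\delta)$. With suitable parameters, Algorithm 1 satisfies, for all $\Pi$ of rank at most $k$,*
$$\mathsf W_\Pi(\hat P,P)\le2\rho_\Pi+C\big(\sqrt k\delta+\rho\sqrt{\varepsilon/\eta}\big).$$

*(b) If $\mathcal G=\mathcal G_{\rm cov}$, $d\ge k(1+1/\varepsilon)$ and $\sqrt{k\varepsilon}\le\rho\le\sqrt{k/\varepsilon}$, then $\mathcal R_k^\star\asymp(k\varepsilon)^{1/4}\sqrt\rho$.*

Part (a) with $\eta=\varepsilon$ recovers their rate $\sqrt k\delta+\rho$.

Returning to the original adversary, the interaction persists when only a Gaussian mean is sought.

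**Proposition 13.** *Let $\mathcal G=\{\mathcal N(\mu,I):\mu\in\mathbb R^d\}$ and $\varepsilon\le\rho\le1/\varepsilon$.*

*(a) Under Setting A with $d\ge1+1/\varepsilon$, every mean estimator has $|\langle v,\hat\mu-\mu\rangle|\gtrsim\sqrt{\varepsilon\rho}$ for some instance and some spared unit direction $v$.*

*(b) Under Setting B with $\varepsilon\le1/24$ and $n\ge Cd/\varepsilon^2$, a polynomial-time estimate satisfies, with probability at least $0.9$ and for all unit $v$,*
$$|\langle v,\hat\mu-\mu\rangle|\le2\rho_{vv^\top}+C\sqrt{\varepsilon\rho\log(1/\varepsilon)}.$$

## 3. The Price of Uniformity in the Rank

One estimate attains (1) for every $k$. No estimate attains (2) in the same way.

**Theorem 14.** *Under Setting A, let $\mathcal G=\mathcal G_{\rm cov}$, $d\ge2/\varepsilon$ and $\sqrt\varepsilon\le\rho\le1/\varepsilon$. For every integer $1\le K\le(\rho^2/\varepsilon)^{3/10}$,*
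$$\inf_{\mathsf T}\ \max_{k\le K}\ \frac{\mathcal R_k(\mathsf T)}{\mathcal R_k^\star}\asymp K^{1/9}.$$

*Proof.* Put $N=\rho^2/\varepsilon$ and $m=\lfloor N^{1/3}K^{-1/9}\rfloor$. The assumptions give $K\le m\le N^{1/3}\le1/\varepsilon$. By Theorem 3, $\mathcal R_k^\star\asymp\sqrt\varepsilon\,k^{1/3}N^{1/6}$ for $k\le K$. Hence
$$\frac{\sqrt{km\varepsilon}}{\mathcal R_k^\star}\asymp k^{1/6}K^{-1/18},\qquad\frac{\rho/m}{\mathcal R_k^\star}\asymp k^{-1/3}K^{1/9}.\tag{8}$$
Both ratios are $O(K^{1/9})$, so Theorem 5 with $\eta=m\varepsilon$ proves the upper bound.

For the lower bound, apply Lemma 7 in rank $K$ to the vector $Z$ constructed in (9) below. Since $K\le m$, it has $\ell=1$ and needs only $K+m\le d$ dimensions. The value $\omega=\sqrt{Km\varepsilon}/2$ is admissible because $Km^2\le N$. By (5), either $\mathcal R_K(\mathsf T)\ge\sqrt{Km\varepsilon}/12$ or $\mathcal R_1(\mathsf T)\ge\rho/(4m)$. By (8), each alternative gives a ratio $\gtrsim K^{1/9}$. ∎

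## 4. Concluding Remarks and Future Work

Outliers force a single estimate to spread local corruption into directions that were never perturbed, and we have determined the size of this effect. Three questions remain.

- What is the price of uniformity for $K>(\rho^2/\varepsilon)^{3/10}$? Estimates that move points may outperform reweightings there.
- Our algorithm needs near-isotropy to benefit from lighter tails. How much of Corollary 8 can be attained efficiently without it?
- Is a logarithmic factor necessary in Proposition 13?

## Appendix A. Proofs for Section 2.1

### A.1 Proof of Lemma 4

Let $f$ be a 1-Lipschitz function of $\Pi x$. For $Z\sim Q$, we have $|f(Z)-\mathbb E_Qf|\le\|\Pi(Z-\mu_Q)\|+\mathbb E\|\Pi(Z-\mu_Q)\|$. Since constants in $[0,1]$ are weights,
$$\mathbb E\big[u\,|f(Z)-\mathbb E_Qf|\big]\le2h_\Pi(Q,\mathbb Eu).$$
Rescaling the weight also shows that $h_\Pi(Q,a\beta)\le a\,h_\Pi(Q,\beta)$ for $a\ge1$.

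Let $(X,Y,G)$ attain $\rho_\Pi$, and put $g=w(Y)\mathbf 1_G$, so that $\mathbb Eg\ge p$. Then
$$\begin{aligned}
|\mathbb E[g(f(Y)-f(X))]|&\le\rho_\Pi,\\
|\mathbb E[g(f(X)-\mathbb E_Pf)]|&=|\mathbb E[(1-g)(f(X)-\mathbb E_Pf)]|\le2h_\Pi(P,1-p),\\
|\mathbb E[g(f(Y)-\mathbb E_{\hat P}f)]|&=|\mathbb E[w\mathbf 1_{G^c}(f(Y)-\mathbb E_{\hat P}f)]|\le2\bar w\,h_\Pi(\hat P,\varepsilon/\bar w)\le2h_\Pi(\hat P,\varepsilon).
\end{aligned}$$
The last line uses the weight $\Pr(G^c\mid Y)$, whose mean under $\hat P$ is at most $\varepsilon/\bar w$. The sum of the three lines bounds $\mathbb Eg\cdot|\mathbb E_{\hat P}f-\mathbb E_Pf|$. Kantorovich–Rubinstein duality completes the proof. ∎

### A.2 Proof of Proposition 6

For uniform measures on finite sets, the next statement follows from Lemma 1 of Cohen et al. (2015). We include a proof for general measures.

**Lemma 15.** *For any $Y\sim\tilde P$ and $\kappa>0$, there is $w:\mathbb R^d\to[0,1]$ with $\mathbb E[1-w]\le(d+1)/\kappa$ and $\mathbb E[w\|Y\|^2]<\infty$, such that $w(y)f(y)^2\le\kappa\,\mathbb E[wf^2]$ for all affine $f$ and all $y$.*

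*Proof.* Write $z=(1,y)$. For $V\succ0$, let $w_V=\min\{1,\kappa/(z^\top V^{-1}z)\}$ and $\Phi(V)=\mathbb E[w_Vzz^\top]$. Both are nondecreasing in $V$. Moreover, $\|\Phi(tI)\|_{\rm op}\le\mathbb E\min\{\|z\|^2,\kappa t\}=o(t)$ as $t\to\infty$.

For $\lambda\in(0,1]$, the iterates of $V\mapsto\lambda I+\Phi(V)$ started at $\lambda I$ therefore increase and stay below some $tI$. Their limit $V_\lambda$ is a fixed point by monotone convergence, and is nondecreasing in $\lambda$. With $w_\lambda=w_{V_\lambda}$,
$$\kappa\Pr(w_\lambda<1)\le\mathbb E[w_\lambda z^\top V_\lambda^{-1}z]\le d+1.$$
By Cauchy–Schwarz, for every $a\in\mathbb R^{d+1}$,
$$w_\lambda\langle a,z\rangle^2\le\kappa\,a^\top V_\lambda a=\kappa\big(\lambda\|a\|^2+\mathbb E[w_\lambda\langle a,z\rangle^2]\big).$$
Let $w$ be the decreasing limit of $w_\lambda$ as $\lambda\downarrow0$, and apply dominated convergence. ∎

Use this $w$ with $\kappa=(1+\theta)/(2\varepsilon)$. Then $1-\varepsilon\kappa=(1-\theta)/2$ and $1-\bar w\le2\theta/(1+\theta)$, so $\bar w\ge(1-\theta)/2$. Taking $f\equiv1$ gives $\sup w\le\kappa\bar w$. In Lemma 4, we thus have $p\ge(1-\theta)^2/4$ and $1-p\le2\theta+\varepsilon\le3\theta$. Hence $h_\Pi(P,1-p)\le\sqrt{3k\theta}$.

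Put $F=\|\Pi(Y-\mu_P)\|$ and $\sigma^2=\mathbb E[wF^2]$. Summing Lemma 15 over coordinates gives $wF^2\le\kappa\sigma^2$, and so $wF\le\sqrt\kappa\sigma$. For a coupling that attains $\rho_\Pi$,
$$\begin{aligned}\sigma^2&\le\mathbb E[wF^2\mathbf 1_{G^c}]+\mathbb E[wF\|\Pi(X-\mu_P)\|]+\mathbb E[wF\|\Pi(Y-X)\|\mathbf 1_G]\\&\le\varepsilon\kappa\sigma^2+\sigma\sqrt k+\sigma\sqrt\kappa\,\rho_\Pi.\end{aligned}$$
Thus $\sigma\le2(\sqrt k+\sqrt\kappa\rho_\Pi)/(1-\theta)$. By Cauchy–Schwarz and $\varepsilon\kappa\le1$,
$$h_\Pi(\hat P,\varepsilon)\le\sigma\sqrt{\varepsilon/\bar w}\lesssim(1-\theta)^{-3/2}\big(\sqrt{k\varepsilon}+\rho_\Pi\big).$$
Lemma 4 gives the claim. ∎

### A.3 Proof of Theorem 3

**Upper bounds.** Apply Theorem 5 with $\delta=\sqrt\eta$, where $\eta$ is the point of $[\varepsilon,1]$ nearest to $(\varepsilon\rho/\sqrt k)^{2/3}$. This gives (2) in every dimension. Now suppose $(d+1)\varepsilon\le0.99$. If $(k\varepsilon\rho)^{1/3}\le\sqrt{kd\varepsilon}$, then $\varepsilon\rho\le\sqrt k$, so the cube-root term in (2) dominates $\varepsilon\rho$. Otherwise use Proposition 6. That proposition also bounds $\sup_\rho\mathcal R_k^\star$ whenever $(d+1)\varepsilon<1$.

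**A family of tails.** For an integer $1\le m\le1/\varepsilon$, let $\ell=\lceil k/m\rceil$ and take $J$ as in Lemma 7. Set $Z=0$ if $J=0$. Given $J=j\ge1$, draw $i$ uniformly from $\{(j-1)\ell+1,\dots,j\ell\}$ and set
$$Z=\sqrt{\frac{k}{2m\varepsilon}}\;e_{1+(i\bmod k)},\qquad\text{so that}\qquad\mathbb E\|Z\|=\sqrt{km\varepsilon/2}.\tag{9}$$
Each basis vector corresponds to at most $\lceil m\ell/k\rceil\le2m\ell/k$ indices, each of probability $\varepsilon/\ell$. Hence $\mathbb E[ZZ^\top]\preceq I$. Lemma 7 applies when $d\ge k+m\ell$, for which $d\ge2k+m$ suffices.

**The term $\sqrt{k\varepsilon}$.** Take $m=1$ in (9). The observation $\delta_0$ can arise from $P=\delta_0$, or from the law of $(Z,0)$ by global corruption alone. All projections are spared in both instances, so $\mathcal R_k^\star\ge\mathbb E\|Z\|/2\gtrsim\sqrt{k\varepsilon}$.

**The term $\varepsilon\rho$.** Suppose $(d+1)\varepsilon\ge1$, and let $m=\lceil1/\varepsilon\rceil\le d+1$. Choose unit vectors $u_1,\dots,u_m$ with $\langle u_i,u_j\rangle=-1/(m-1)$ for $i\ne j$. They sum to zero. Let $\tilde P$ be uniform on the points $\rho u_i$.

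For each $j$, treat $\rho u_j$ as the outlier and let $P$ be the point mass at $-\rho u_j/(m-1)$. The remaining displacements have length at most $\rho$ and are orthogonal to $u_j$. Hence $\hat X\sim\mathsf T(\tilde P)$ satisfies
$$\mathbb E\big|\langle u_j,\hat X\rangle+\rho/(m-1)\big|\le\mathcal R_1(\mathsf T).$$
Averaging over $j$ gives $\mathcal R_1(\mathsf T)\ge\rho/(m-1)\ge\varepsilon\rho$.

**The cube-root term.** We claim that, in every dimension,
$$\mathcal R_k^\star\gtrsim\min\big\{(k\varepsilon\rho)^{1/3},\sqrt{kd\varepsilon},\sqrt k\big\}.\tag{10}$$
If $d\le3$ or $\rho<\sqrt{k\varepsilon}$, this follows from the $\sqrt{k\varepsilon}$ bound. Otherwise take
$$k'=\min\{k,\lfloor d/4\rfloor\}\ge k/7,\qquad m=\Big\lfloor\min\big\{d/2,\ 1/\varepsilon,\ (\rho^2/(k\varepsilon))^{1/3}\big\}\Big\rfloor\ge1.$$
Then $2k'+m\le d$. Lemma 7 and (9), applied in rank $k'$, give $\mathcal R_k^\star\gtrsim\min\{\sqrt{km\varepsilon},\rho/m\}$, which implies (10).

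This proves the second case of the theorem. In the first case, $d\varepsilon\ge1/2$, so (10) gives the cube-root term unless $(k\varepsilon\rho)^{1/3}>\sqrt k$. In that event, $\varepsilon\rho\ge(k\varepsilon\rho)^{1/3}$ and the simplex bound suffices. ∎

### A.4 Proof of Corollary 8

Let $\alpha=1-1/q$ for $\mathcal G_q$ and $\alpha=1$ for $\mathcal G_{\rm subG}$. Put $\eta_*=(\varepsilon\rho/\sqrt k)^{1/(1+\alpha)}$. The upper bounds follow from Theorem 5 and Example 2, with $\eta$ the point of $[\varepsilon,1]$ nearest to $\eta_*$.

For the lower bounds, take $\ell=k$ and $Z=b\,\xi\mathbf 1_{J\ne0}$, where $\xi$ is uniform on $\{\pm1\}^k$ and independent of $J$. For unit $v$, we have $\|\langle v,\xi\rangle\|_{L_q}\le\sqrt q$ and $\mathbb Ee^{\langle v,\xi\rangle^2/4}\le\sqrt2$. So we may use $b=(m\varepsilon)^{-1/q}/\sqrt q$ for $\mathcal G_q$, and $b=1/2$ for $\mathcal G_{\rm subG}$. Then $\mathbb E\|Z\|\asymp\sqrt k(m\varepsilon)^\alpha$, with constants depending on $q$ in the first case.

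The two-point and simplex arguments of Appendix A.3 give the first and last terms. If $\eta_*\in[\varepsilon,1]$, Lemma 7 with $m=\lfloor\eta_*/\varepsilon\rfloor$ gives the middle term $\sqrt k\eta_*^\alpha$. Otherwise one of the other two terms dominates it. ∎

## Appendix B. Proofs for Sections 2.2 and 2.3

All guarantees for Algorithm 1 follow from one deterministic statement.

**Lemma 16.** *Let $\varepsilon\le\eta\le1/24$ and $R=\sqrt r\delta/\eta$. Let $(X,Y,G)$ be a $2\eta$-coupling of $(P^\circ,\tilde P)$, where $P^\circ\in\mathcal T_{\rm iso}(\eta,\delta)$. Suppose $\Delta=(Y-X)\mathbf 1_G$ satisfies*
$$\mathbb E\|H\Delta\|\le\eta R,\qquad\mathbb E\|H\Delta\|^2\le\eta R^2\tag{11}$$
*for all projections $H$ of rank at most $r$. Then Algorithm 1 makes at most $n$ updates, and $\mathbb E\hat w\ge1-8\eta$. For all $\Pi$ of rank at most $k$,*
$$h_\Pi(\hat P,\varepsilon)\lesssim\varepsilon R+\sqrt{\frac\varepsilon\eta\big(k\delta^2+\sqrt k\delta\gamma_k\big)},\qquad\text{where }\gamma_k=\sup_{\operatorname{rank}\Pi'\le k}\mathbb E\|\Pi'\Delta\|.$$

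*Proof.* Translate so that $\mathbb EX=0$, and note that $\eta R^2=r\delta^2/\eta$.

*Step 1: the filter removes little mass.* In every round, (4) and (11) give
$$\Pr(\|HY\|>2R)\le\Pr(G^c)+\Pr(\|HX\|>R)+\Pr(\|H\Delta\|>R)\le4\eta.$$
So a suitable center $c$ exists, and every suitable center has $\|Hc\|\le6R$. If $\tau(y)>0$, then $\|Hy\|>2R$ and $\tau(y)\le16\|Hy\|^2$. Therefore $\Pr(\tau>0)\le4\eta$, and
$$\mathbb E[\tau\mathbf 1_G]\le32\,\mathbb E[\|HX\|^2\mathbf 1_{\tau>0}]+32\,\mathbb E\|H\Delta\|^2\le160\eta R^2.$$
Each update removes mass in proportion to $w\tau$, and occurs only when $\mathbb E[w\tau]>320\eta R^2$. It therefore removes at least as much from $G^c$ as from $G$. It follows that $\mathbb Ew\ge1-4\eta$ throughout, and $\mathbb E\hat w\ge1-8\eta$. Each update also sets a positive weight to zero, so there are at most $n$ updates.

*Step 2: the covariance is small on the kernel of $H$.* Consider the final round, and let $D=G\cap\{\|HX\|\le R\}$, so that $\Pr(D^c)\le3\eta$. By (11),
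$$\mathbb E[\|HY\|^2\mathbf 1_D]\le r(1+\delta^2/\eta)+2R\,\mathbb E\|H\Delta\|+\mathbb E\|H\Delta\|^2\le r+4\eta R^2.$$
On $D^c$, use $\|HY\|^2\le2\tau+200R^2$ and the stopping rule. This gives
$$\operatorname{tr}(HS_w)\le\mathbb E[w\|HY\|^2]\le r(1+1244\,\delta^2/\eta).$$
If $r<d$, every eigenvalue of $S_w$ on the kernel of $H$ is thus at most $1+1244\,\delta^2/\eta$. If $r\ge d$, the kernel is trivial. Writing $A=\Pi(I-H)$ and $\hat\mu=\mu_{\hat P}$, we obtain
$$\mathbb E[\hat w\|A(Y-\hat\mu)\|^2]\le\operatorname{tr}(AS_wA^\top)\le\|A\|_F^2+Ck\delta^2/\eta.\tag{12}$$

*Step 3: a small set carries little of this second moment.* Let $u:\mathbb R^d\to[0,1]$ have $\mathbb E_{\hat P}u\le\varepsilon$. By conditioning, such functions suffice in the definition of $h_\Pi$. Put
$$g=\hat w(1-u)\,\mathbf 1_G\,\mathbf 1\{\|AX\|\le\sqrt k\delta/\eta\}.$$
Then $\mathbb E[1-g]\le12\eta\le1/2$. By (4), the vector $b=\mathbb E[gX]/\mathbb Eg$ has $\|b\|\le24\delta\le\delta/\eta$.

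Let $\zeta=A(X-b)$. We have $\mathbb E[g\zeta]=0$, and $\|\zeta\|\le2\sqrt k\delta/\eta$ wherever $g>0$. Near-isotropy and (4) give
$$\mathbb E[g\|\zeta\|^2]\ge\mathbb E\|AX\|^2-12k\delta^2/\eta-\|b\|^2\ge\|A\|_F^2-37k\delta^2/\eta.$$
On $G$, the vector $A(Y-\hat\mu)$ equals $\zeta+A\Delta$ plus a constant. Expanding the square and using $\mathbb E[g\zeta]=0$,
$$\begin{aligned}\mathbb E[g\|A(Y-\hat\mu)\|^2]&\ge\mathbb E[g\|\zeta\|^2]+2\,\mathbb E[g\langle\zeta,A\Delta\rangle]\\&\ge\|A\|_F^2-37k\delta^2/\eta-4\sqrt k\delta\gamma_k/\eta.\end{aligned}$$
Since $\hat wu+g\le\hat w$, subtracting this from (12) yields
$$\mathbb E[\hat wu\|A(Y-\hat\mu)\|^2]\lesssim\big(k\delta^2+\sqrt k\delta\gamma_k\big)/\eta.$$

Finally, $\|H(y-\hat\mu)\|\le16R$ on the support of $\hat P$, so $\|\Pi(y-\hat\mu)\|\le16R+\|A(y-\hat\mu)\|$ there. Integrate against $u\,d\hat P$ and apply Cauchy–Schwarz to the second term. ∎

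Under the hypotheses of Lemma 16, Lemma 4 applies with $p\ge1-9\eta>1/2$. For every $P$ with a finite mean, it gives
$$\mathsf W_\Pi(\hat P,P)\le2\,\mathsf W_1^\varepsilon(\Pi_\sharp P,\Pi_\sharp\tilde P)+4h_\Pi(P,9\eta)+4h_\Pi(\hat P,\varepsilon).\tag{13}$$

### B.1 Proof of Theorem 9

The choice of $r$ gives $\rho\le\eta R\le\rho+\delta$. Take an $\eta$-coupling of $(P^\circ,\tilde P)$ with cost at most $\rho$, and remove from $G$ the outcomes with $\|Y-X\|>R$. This removes probability at most $\eta$. The resulting $2\eta$-coupling satisfies (11), with $\gamma_k\le\rho$.

By Lemma 16 and the AM–GM inequality, $h_\Pi(\hat P,\varepsilon)\lesssim\sqrt k\delta+\varepsilon\rho/\eta$. Substitute this and $h_\Pi(P,9\eta)\le9\sqrt k\delta$ into (13). Each round needs one eigendecomposition and all pairwise projected distances, so the running time is polynomial. ∎

### B.2 Proof of Corollary 10

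Assume $\mu_P=0$. Replace each sample with $\|X_i\|^2>L:=20d/\eta$ by $0$, and call the resulting empirical measure $P^\circ$. By two applications of Markov's inequality, at most an $\eta/2$ fraction is replaced, with probability at least $0.9$.

The matrix Chernoff bound (Tropp, 2012) states that independent matrices $0\preceq M_i\preceq LI$ with $\sum_i\mathbb EM_i\preceq nI$ satisfy $\Pr(\lambda_{\max}(\sum_iM_i)\ge2n)\le d(e/4)^{n/L}$. Hence $\Sigma_{P^\circ}\preceq2I$ with probability at least $0.9$.

On both events, $P^\circ\in\mathcal T_{\rm iso}(\eta,\sqrt{2\eta})$. Gluing couplings gives $\mathsf W_1^\eta(P^\circ,\tilde P_n)\le\rho$ and $\mathsf W_1^\varepsilon(\Pi_\sharp P,\Pi_\sharp\tilde P_n)\le\rho_\Pi+\mathsf W_\Pi(P_n,P)$. Now apply Theorem 9. ∎

### B.3 Proof of Proposition 12

(a) Run the algorithm with $r=\lceil k\eta/\varepsilon\rceil$ and with $\delta'=\delta+3\rho/\sqrt k$ in place of $\delta$. To verify (11), we follow the Gaussian rounding and truncation approach of Pittas and Pensia (2024).

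Let $\Delta_0=(Y-X)\mathbf 1_G$, and let $0\preceq M\preceq I$ have trace at most $r$. Let $\Gamma$ be an independent $k\times d$ standard Gaussian matrix. Then $\mathbb E\|\Gamma x\|\ge\sqrt{2k/\pi}\,\|x\|$. The Chevet–Gordon inequality (Gordon, 1985) gives $\mathbb E\|\Gamma M^{1/2}\|_{\rm op}\le\sqrt k+\sqrt r\le2\sqrt r$. Since $\Gamma M^{1/2}$ has rank at most $k$, (7) implies
$$\mathbb E\|M^{1/2}\Delta_0\|\le\sqrt{2\pi r/k}\,\rho\le\sqrt r\delta'=\eta R.$$
The weight $g=\mathbf 1\{\|M^{1/2}\Delta_0\|\le R\}$ therefore satisfies $\mathbb Eg\ge1-\eta$ and $\mathbb E[g\,\Delta_0^\top M\Delta_0]\le\eta R^2$.

The last expression is bilinear in $(g,M)$, and $\Delta_0$ is square-integrable. Weights with mean at least $1-\eta$ form a convex, weak-* compact set. By the minimax theorem, one such weight works for all $M$. Retaining each outcome in $G$ with probability $g$ produces a $2\eta$-coupling that satisfies (11).

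Since $\gamma_k\le\rho\le\sqrt k\delta'$, Lemma 16 gives $h_\Pi(\hat P,\varepsilon)\lesssim\sqrt{k\varepsilon/\eta}\,\delta'$. Conclude with (13), where $h_\Pi(P,9\eta)\le9\sqrt k\delta$ holds for the original $\delta$.

(b) For the upper bound, use (a) with $\eta=\min\{\rho\sqrt{\varepsilon/k},1/24\}$ and $\delta=\sqrt\eta$.

For the lower bound, use the instances from the proof of Lemma 7 with
$$t=m=\lfloor\rho/\sqrt{k\varepsilon}\rfloor,\qquad Z=b\,\xi\mathbf 1_{J\ne0},\qquad b=1/(2\sqrt{m\varepsilon}),$$
where $\xi$ is as in Appendix A.4. Then $\omega=\sqrt{km\varepsilon}/2$. Given $J\ne0$, the second moment matrix of $Y$ is at most $mb^2I$. So $\mathbb E\|\Pi Y\|\le m\varepsilon b\sqrt{km}=\sqrt m\,\omega$ whenever $\operatorname{rank}\Pi\le k$. Every instance thus has sliced cost at most $(1+\sqrt m)\omega\le m\sqrt{k\varepsilon}\le\rho$. Inequality (6) gives $\mathcal R_k^\star\ge\omega/4\gtrsim(k\varepsilon)^{1/4}\sqrt\rho$. ∎

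### B.4 Proof of Proposition 13

(a) Let $m=\lfloor\sqrt{\rho/\varepsilon}\rfloor$ and $\omega=m\varepsilon/2$, and take orthonormal vectors $e_0,\dots,e_m$. A maximal coupling along $e_0$ gives $X\sim\mathcal N(0,I)$ and $Z\ge0$ such that
$$X+Ze_0\sim\mathcal N(\omega e_0,I),\qquad\mathbb EZ=\omega,\qquad\Pr(Z>0)\le\omega.$$
Let $J$ be independent and uniform on $[m]$. The learner observes the law of $Y=X+mZe_J$. Write $a$ for its worst error in a spared direction.

If the clean vector is $X$, then $e_0$ is spared. Declaring the event $\{Z>0,J=j\}$ to be outliers also spares $e_j$. Hence $|\langle e_j,\hat\mu\rangle|\le a$ for $0\le j\le m$.

If the clean vector is $X+Ze_0$, then the direction of $v=e_0+m^{-1}\sum_{j\ge1}e_j$ is spared, and $\|v\|\le2$. Hence $|\langle v,\hat\mu\rangle-\omega|\le2a$.

All these instances cost at most $2m\omega\le\rho$. Combining the inequalities gives $a\ge\omega/4\gtrsim\sqrt{\varepsilon\rho}$.

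(b) Let $\eta=\min\{\sqrt{\varepsilon\rho},1/24\}$ and $\delta=C\eta\sqrt{\log(1/\eta)}$. For $N\ge d$, the singular values of an $N\times d$ standard Gaussian matrix lie within $\sqrt d+s$ of $\sqrt N$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001). Apply this to the whole sample and, by a union bound, to all subsets of size $\lceil\eta n\rceil$. Also, $\mathbb E\|\mu_{P_n}-\mu\|^2=d/n$.

It follows that, with probability at least $0.9$, both $\|\mu_{P_n}-\mu\|\le\varepsilon$ and $P_n\in\mathcal T_{\rm iso}(\eta,\delta)$. Apply Theorem 9 with $P=P^\circ=P_n$ and $\Pi=vv^\top$, and return the mean of $\hat P$. ∎
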